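# An exact tail condition for Stein domination near a spherically symmetric distribution with unknown scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $(X,U)=(\theta,0)+\sigma(Z,V)$ is observed in $\mathbb R^{p+k}$, with $k\ge1$ and $\sigma$ unknown, and that $\theta\in\mathbb R^p$ is estimated under quadratic loss. For $p\ge3$, shrinkage estimators that use the residual vector $U$ are known to dominate $X$ simultaneously for spherically symmetric errors. We determine when domination is possible if the symmetry is only approximate. Fix a spherically symmetric error density with finite variance and radius $R$. Allow every error density within a factor $1\pm\eta$ of it that has mean zero and a scalar covariance matrix. For all sufficiently small $\eta$, $X$ is admissible if and only if
$$\liminf_{x\to\infty}\frac{x^p\,E[R^2;R>x]}{E[R^{p+2};R\le x]}=0 .$$
Thus $X$ is admissible in every dimension around the normal distribution. Around a Student distribution with $\nu>2$ degrees of freedom it is admissible exactly when $p\le\nu-2$.

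If $p\ge2$, $E[R^{p+2}]<\infty$ and $E[\|V\|^2Z]$ is known to lie in a given subspace, then for small $\eta$ domination is possible exactly when that subspace has codimension at least three. Around the normal distribution, with $p\ge3$ and a known bound $\sigma\ge\sigma_0$, the gain of a dominating estimator under normality, averaged over a ball of radius $\sigma$, is at most of order $\sigma_0^2$. For small $\eta$, a James–Stein estimator that ignores $U$ attains this order.

*AMS subject classifications:* primary 62C15; secondary 62C20, 62J07

*Keywords:* Admissibility; Quadratic loss; Spherically symmetric distributions; Residual vector; Skewness; Gauss–Markov model

## 1. Introduction

We observe
$$(X,U)=(\theta,0)+\sigma(Z,V),\qquad (Z,V)\sim P, \tag{1}$$
where $\dim X=\dim\theta=p\ge1$, $\dim U=k\ge1$ and $n=p+k$. Both $\theta$ and $\sigma>0$ are unknown, and the loss is $\|\delta-\theta\|^2$. This is the canonical form of the linear model, in which $X$ is the least squares estimator and $U$ is the residual vector. For an estimator $\delta=X+g(X,U)$ of finite risk, the risk of $\delta$ minus the risk of $X$ is
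$$\Delta_P(\theta,\sigma)=E\big[\|g\|^2+2(X-\theta)\cdot g\big]. \tag{2}$$
Since the loss is convex, randomized estimators need no separate treatment.

For spherically symmetric $P$, Fourdrinier and Strawderman [6] study estimators that do not use $U$. Extending [1], they show that $(1-b/\|X\|^2)X$ dominates $X$ when $p\ge4$ and
$$0<b<2\,\frac{p-2+k}{p+k}\,\frac1{E_{\theta=0}[1/\|X\|^2]}. \tag{3}$$
The right-hand side is proportional to $\sigma^2$, so (3) can be applied only if a lower bound on the scale is known. Using $U$ appears to remove this requirement at no cost. For $p\ge3$, and under moment conditions, the estimator
$$\Big(1-\frac{p-2}{k+2}\,\frac{\|U\|^2}{\|X\|^2}\Big)X \tag{4}$$
dominates $X$ for all scales and all spherically symmetric laws at once [3,5,7]. This is the main sense in which the Stein effect is regarded as distributionally robust.

We ask whether this robustness extends beyond exact symmetry, for (4) or for any other estimator. Let $P_0$ be a spherically symmetric law on $\mathbb R^n$ with a Lebesgue density. Write $R=\|(Z,V)\|$, and assume throughout that $E[R^2]<\infty$ under $P_0$. For $0<\eta<1$, let $\mathcal P_\eta$ be the set of laws $P$ such that
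$$\Big|\frac{dP}{dP_0}-1\Big|\le\eta,\qquad E_P[(Z,V)]=0,\qquad \operatorname{Cov}_P(Z,V)\ \text{is a multiple of } I_n. \tag{5}$$
These laws satisfy the Gauss–Markov assumptions exactly, and they give every event its $P_0$-probability up to a relative error $\eta$. Admissibility *over* $\mathcal P_\eta$ refers to the model (1) with unknown $(\theta,\sigma,P)$, $P\in\mathcal P_\eta$.

The main result, proved in Section 2, is that for all small $\eta$ the estimator $X$ is admissible over $\mathcal P_\eta$ if and only if
$$\liminf_{x\to\infty}\tau(x)=0,\qquad\text{where}\quad \tau(x)=\frac{x^p\,E[R^2;R>x]}{E[R^{p+2};R\le x]} \tag{6}$$
is computed under $P_0$. Condition (6) holds whenever $E[R^{p+2}]<\infty$. For light-tailed $P_0$, therefore, no estimator improves on $X$ throughout the neighborhood, however large $p$ and $k$ are and however small $\eta$ is. When (6) fails, we construct an estimator that dominates $X$ over a whole neighborhood, even if $p=1$.

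In Section 3 we identify the prior information that restores domination. Suppose that $p\ge2$, that $E[R^{p+2}]<\infty$, and that the third moment vector $E_P[\|V\|^2Z]$ is known to lie in a subspace $W$. Then, for small $\eta$, $X$ is inadmissible exactly when $W$ has codimension at least three. So Stein's critical dimension [15] counts only the directions known to be free of skewness. We also consider normal $P_0$, $p\ge3$ and a known bound $\sigma\ge\sigma_0$. In that case, for small $\eta$, using $U$ improves the best locally averaged gain under normality by at most a constant factor. The scale requirement in (3) is thus not an artifact of discarding the residual vector.

Earlier domination results outside spherical symmetry use information on the scale [4,10,14], or retain a symmetry such as sign invariance when a residual vector is used [17]. Admissibility of the usual estimators in large nonparametric models was obtained in [11] by means of discrete distributions, which (5) excludes. The recent discussion of a Gauss–Markov theorem without linearity [8,13] concerns unbiased estimators, whereas we allow all estimators.

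The closest precedents for (6) are in low dimension. For a known error law with an ancillary statistic, Stein [16] proved admissibility for $p=1$ under a third moment condition. James and Stein [10] did so for $p=2$ under slightly more than a fourth moment condition, and Perng [12] showed that conditions of this kind cannot be dropped. Our result continues the sequence of exponents $3,4,\dots,p+2$ to every dimension in the model (5), and it gives the exact boundary there.

As in [2,9], the proof treats domination as a differential inequality. The new ingredient is a conservation law in the scale variable (Lemma A.2). Section 4 contains examples, Section 5 discusses the scope of the results, and three lemmas are proved in the Appendix.

## 2. Admissibility and domination results

**Theorem 2.1.** *Let $p,k\ge1$, and let $P_0$ be spherically symmetric, with a density and with $E[R^2]<\infty$.*

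*(a) Suppose that (6) holds, and let $0<\eta<1$. Any estimator whose risk nowhere exceeds that of $X$ over $\mathcal P_\eta$ equals $X$ almost everywhere. In particular, $X$ is admissible over $\mathcal P_\eta$.*

*(b) Suppose that (6) fails. There are $\eta_0>0$ and a smooth compactly supported function $\phi$ on $[0,\infty)$ such that $\{1-\phi(\|X\|/\|U\|)\}X$ has strictly smaller risk than $X$ for all $\theta$, $\sigma$ and $P\in\mathcal P_{\eta_0}$.*

We first set up notation that will also serve in Section 3. For a subspace $W\subset\mathbb R^p$, let $\mathcal P_\eta(W)$ consist of those $P\in\mathcal P_\eta$ with $E_P[\|V\|^2Z]\in W$. If $W=\mathbb R^p$ this imposes no condition. Otherwise we assume $E[R^3]<\infty$. Suppose that
$$\Delta_P(\theta,\sigma)\le0\qquad\text{for all }\theta,\ \sigma\ \text{and}\ P\in\mathcal P_\eta(W). \tag{7}$$
The letters $c$ and $C$ denote positive constants which depend only on $p,k,P_0,\eta$, unless stated otherwise.

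Let $(\zeta,\upsilon)$ be uniform on the unit sphere of $\mathbb R^p\times\mathbb R^k$, and put $h=\zeta\{\|\upsilon\|^2-k/(n+2)\}$. With $g$ evaluated at $(\theta+s\zeta,s\upsilon)$, define
$$a_s(\theta)=-\frac2sE[\zeta\cdot g],\qquad J_s(\theta)=-\frac2sE[h\,(\zeta\cdot g)],\qquad e_s(\theta)=\frac1{s^2}E\|g\|^2 .$$
Where $e_s=\infty$, set $a_s=0$ and $J_s=0$. Let $J_s^W$ be the projection of $J_s$ onto $W$, and let
$$\ell_s=|a_s|+\|J_s^W\|+e_s .$$
Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put
$$\bar a_s=\int a_{us}\,\chi(u)\,du,\qquad \bar\ell_s=\int_0^2\ell_{us}\,du .$$
Finally, with $\kappa(u)=\min(u^{1/2},u^{-p-1})$, define
$$\pi(r)=E[R^2\kappa(r/R)],\qquad M_\sigma(ds)=\pi(s/\sigma)\frac{ds}s,\qquad \Lambda_\sigma=\int\bar\ell_s\,M_\sigma(ds).$$
The measure $M_\sigma$ is finite, and its mass does not depend on $\sigma$.

Two consequences of (7) are proved in the Appendix. By Lemma A.1, at every $\theta$ and for all $s,\sigma>0$,
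$$c\,\pi(s/\sigma)\,\bar\ell_s\le\Lambda_\sigma\le C\int\bar a_{s'}\,M_\sigma(ds'),\qquad |\bar a_s|\le C\bar\ell_s,\qquad \bar\ell_s\le C. \tag{8}$$
By Lemma A.2, if $w$ is smooth and integrable together with its derivatives of order at most four, then
$$\Big|\int w\,\bar a_s\,d\theta\Big|\le C\int\Big\{\sum_{i=1}^4s^i\|D_W^iw\|\,\bar\ell_s+s\|D_{W^\perp}w\|\,\bar\ell_s^{\,1/2}\Big\}d\theta. \tag{9}$$
Here $D_W$ and $D_{W^\perp}$ denote differentiation along $W$ and along its orthogonal complement.

To deduce from (7) that $g=0$ almost everywhere, it is enough to prove that
$$\Theta:=\int_{\|\theta\|\le1}\bar\ell_1(\theta)\,d\theta=0. \tag{10}$$
Indeed, (10) gives $g=0$ almost everywhere on the unit ball of $\mathbb R^n$, and $\lambda^{-1}g(\lambda\,\cdot)$ satisfies (7) for every $\lambda>0$.

**Proof of Theorem 2.1.** (a) Here $W=\mathbb R^p$. Let $0<\gamma\le1/2$ and $L\ge1$. The constants below do not depend on $\gamma$, $L$, $s$ or $\sigma$. Put
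$$w_s(\theta)=(1+s^2+\|\theta\|^2)^{-\gamma/2}\,(1+\|\theta\|^2/L^2)^{-p},\qquad w=w_0 .$$
Then $\int w\le CL^{p-\gamma}$, and $I=\int w\Lambda_\sigma\,d\theta$ is finite. By (8),
$$I\le C\int\Big(\int w\,\bar a_s\,d\theta\Big)M_\sigma(ds). \tag{11}$$

If $s>\gamma L$, the inner integral is at most $CL^{p-\gamma}$.

If $s\le\gamma L$, write $w=w_s+(w-w_s)$. For $1\le i\le4$ we have $s^i\|D^iw_s\|\le C\gamma w$, so (9) gives
$$\int w_s\bar a_s\le C\gamma\int w\bar\ell_s .$$
On the set where $1+\|\theta\|^2\ge\gamma^8s^2$,
$$0\le1-\frac{w_s}w\le\frac\gamma2\log(1+\gamma^{-8})\le C\sqrt\gamma .$$
The complement of this set is empty unless $s>1$, and it lies in the ball of radius $\gamma^4s$. The integral of $w$ over that ball is at most $C(\gamma^4s)^{p-\gamma}\le C\gamma^2s^{p-\gamma}$. Hence (11) yields
$$I\le C\sqrt\gamma\,I+C\gamma^2\int_1^Ls^{p-\gamma}M_\sigma(ds)+CL^{p-\gamma}M_\sigma([\gamma L,\infty)).$$
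For small $\gamma$, the first term can be absorbed into the left-hand side. Also $I\ge c\,\pi(1/\sigma)\Theta$ by (8).

Let $0<r_0\le t$, take $\sigma=1/r_0$ and $L=t/r_0$, and write $B(r)=r^p\pi(r)$. After multiplication by $r_0^p$, the last inequality becomes
$$B(r_0)\,\Theta\le C\gamma^2\int_{r_0}^t\Big(\frac r{r_0}\Big)^{-\gamma}B(r)\frac{dr}r+C\Big(\frac t{r_0}\Big)^{-\gamma}t^p\int_{\gamma t}^\infty\pi(r)\frac{dr}r. \tag{12}$$
Choose $r_0$ to maximize $r^{-\gamma/2}B(r)$ on $(0,t]$. The maximum exists because $\pi$ is positive, continuous and bounded. Then $B(r)\le B(r_0)(r/r_0)^{\gamma/2}$ on $(0,t]$. It follows that the first term on the right of (12) is at most $C\gamma B(r_0)$, and that
$$\int_0^tB(r)\frac{dr}r\le\frac2\gamma B(r_0)\Big(\frac t{r_0}\Big)^{\gamma}.$$
Therefore
$$\Theta\le C\gamma+\frac C\gamma\cdot\frac{t^p\int_{\gamma t}^\infty\pi(r)\,dr/r}{\int_0^tr^p\pi(r)\,dr/r}. \tag{13}$$

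Now take $t=Kx/\gamma$ with $K\ge1$. The denominator in (13) is at least $cE[R^{p+2};R\le x]$. For the numerator,
$$\int_{Kx}^\infty\pi(r)\frac{dr}r\le CE\Big[R^2\min\Big(1,\frac R{Kx}\Big)^{p+1}\Big]\le\frac{C\,E[R^{p+2};R\le x]}{K^{p+1}x^p}+CE[R^2;R>x].$$
Consequently
$$\Theta\le C\gamma+C\gamma^{-p-1}\{K^{-1}+K^p\tau(x)\}.$$
Let $x\to\infty$ along a sequence on which $\tau(x)\to0$, then let $K\to\infty$, and then let $\gamma\to0$. This proves (10). All laws in the model are absolutely continuous, so $\delta$ and $X$ have the same risk.

(b) In this part the constants do not depend on $\eta$. The estimator will be scale equivariant, so we take $\sigma=1$ and write $t=\|\theta\|$. Put
$$N(t)=E[R^2\min(1,R/t)^p],\qquad N(0)=E[R^2].$$
Since (6) fails, $R$ is unbounded and $\tau$ is bounded below near infinity. It follows that $N(t)\le CE[R^2;R>t]$ for all $t\ge0$. Clearly $N(\lambda t)\ge\lambda^{-p}N(t)$ for $\lambda\ge1$.

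Given $\epsilon>0$, choose a smooth compactly supported function $\psi$ on $[0,\infty)$ such that
$$\psi=1\ \text{ on }[0,1],\qquad p\psi(r)+r\psi'(r)=r^{1-p}(r^p\psi)'\ge-\epsilon r^{-p}\ \text{ for } r>1 .$$
To obtain it, let $r^p\psi(r)$ level off and then decrease to zero slowly as a function of $\log r$. With $r=\|x\|/\|u\|$, set
$$\tilde g=-\psi(r)x,\qquad g_0=-\{k\psi(r)-r\psi'(r)\}x .$$
The field $\tilde g$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. By Lemma A.3,
$$-E_{P_0}[Z\cdot g_0]=E_{P_0}\big[\|V\|^2\{p\psi(r)+r\psi'(r)\}\big]. \tag{14}$$

On the event $\{R>4t,\ \|Z\|\le R/4\}$ we have $\|X\|\le R/2\le\|V\|$. So the region $r\le1$ contributes at least $cE[R^2;R>4t]\ge cN(t)$ to the right-hand side of (14). On the region $r>1$ we have
$$\|V\|^2r^{-p}\le R^2\min(1,2R/t)^p,$$
because $R\le t/2$ implies $\|X\|\ge t/2$. This region contributes at least $-2^p\epsilon N(t)$. Fixing $\epsilon$ small enough, we obtain $E_{P_0}[Z\cdot g_0]\le-cN(t)$.

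The field $g_0$ vanishes unless $\|X\|\le C\|V\|$. In that case $t\le CR$ and $\|g_0\|\le CR$. Hence
$$E_{P_0}\big[\|g_0\|^2+\|Z\|\,\|g_0\|\big]\le CN(t).$$
For $g=\lambda g_0$ with $\lambda>0$, and for $P\in\mathcal P_\eta$, formula (2) now gives
$$\Delta_P(\theta,1)\le\lambda\,(-2c+C\eta+C\lambda)\,N(t).$$
This is negative for all $\theta$ once $\eta$ and $\lambda$ are small. $\square$

**Corollary 2.1.** *Let $Y=A\beta+\sigma\varepsilon$, where $A$ is a known $n\times p$ matrix of rank $p<n$, $\sigma$ is unknown, and the law of $\varepsilon$ is an unknown member of $\mathcal P_\eta$. If $E[R^{p+2}]<\infty$ under $P_0$, then the least squares estimator is admissible among all estimators of $\beta$ under the loss $\|A(\hat\beta-\beta)\|^2$.*

**Proof.** The class $\mathcal P_\eta$ is invariant under rotations, so an orthogonal transformation reduces the model to (1). The numerator of $\tau(x)$ is at most $E[R^{p+2};R>x]$, which tends to zero. Theorem 2.1(a) applies. $\square$

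## 3. Skewness directions and a known bound on the scale

This section considers two kinds of prior information. The first restricts the skewness of the errors.

**Theorem 3.1.** *Let $p\ge2$ and $E[R^{p+2}]<\infty$, and let $q$ be the codimension of $W$ in $\mathbb R^p$.*

*(a) If $q\le2$, then $X$ is admissible over $\mathcal P_\eta(W)$ for every $0<\eta<1$.*

*(b) If $q\ge3$, then for all sufficiently small $\eta$ there is an estimator with strictly smaller risk than $X$ for all $\theta$, $\sigma$ and $P\in\mathcal P_\eta(W)$.*

**Proof.** (a) We show that (7) implies (10). Replacing $W$ by a smaller subspace weakens (7), so we may assume that $q=2$. Write $\theta=(\theta_W,\theta_\perp)$.

Let $\xi$ be a smooth compactly supported function on the plane $W^\perp$ which equals one on the unit disc. In two dimensions the energy $\mathcal E=\int\|D\xi\|^2$ can be made arbitrarily small. The constants $C$ below do not depend on $\xi$, or on the number $\epsilon\in(0,1)$ to be chosen later. Put
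$$w^L=(1+\|\theta_W\|^2/L^2)^{-p}\,\xi(\theta_\perp)^2,\qquad S=\sup_{L\ge1}L^{-p}\int w^L\Lambda_{\epsilon^2L}\,d\theta .$$
The weight $w^L$ is non-decreasing in $L$. Since $\Lambda_\sigma$ is uniformly bounded, $S<\infty$.

Fix $L\ge1$. If $s\le\epsilon L$, then (9) and the inequality $2xy\le\epsilon x^2+\epsilon^{-1}y^2$ give
$$\int w^L\bar a_s\le C\epsilon\int w^L\bar\ell_s+C\epsilon^{-1}s^2L^{p-2}\mathcal E\le C\epsilon\int w^L\bar\ell_s+C\epsilon L^p\mathcal E .$$
If $s>\epsilon L$, then $L'=s/\epsilon^2\ge L$, and (8) gives
$$\int w^L\bar a_s\le C\int w^{L'}\Lambda_s\le CS\,(s/\epsilon^2)^p .$$
Integrate these two bounds against $M_{\epsilon^2L}$, use (8), divide by $L^p$ and take the supremum over $L$. The result is
$$S\le C\Big(\epsilon+\int_{1/\epsilon}^\infty r^p\pi(r)\frac{dr}r\Big)S+C\epsilon\,\mathcal E .$$
We have $\int_0^\infty r^p\pi(r)\,dr/r=CE[R^{p+2}]<\infty$. So we can fix $\epsilon$, independently of $\xi$, such that $S\le C\mathcal E$. Taking $L=\epsilon^{-2}$ and using (8) again, we get $\Theta\le C\epsilon^{-2p}\mathcal E$. Letting $\mathcal E\to0$ proves (10).

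(b) The constants here do not depend on $\eta$. Take $\sigma=1$ and $t=\|\theta_\perp\|$. With $Q=\|x_\perp\|^2+\|u\|^2$, define
$$\tilde g=-\frac{\|u\|^2}Qx_\perp,\qquad g_0=-\|u\|^2\,F(x_\perp,u),\qquad F=\Big(k+\frac{2\|x_\perp\|^2}Q\Big)\frac{x_\perp}Q .$$
The field $\tilde g$ is Lipschitz, and $-\operatorname{div}_x\tilde g\ge(q-2)\|u\|^2/Q$. At the observation, $Q\le2(1+t^2)(1+R^2)$. Lemma A.3 therefore gives
$$E_{P_0}[Z\cdot g_0]\le-\frac c{1+t^2}. \tag{15}$$

We always have $\|g_0\|\le CR$. Put $F_0=F(\theta_\perp,0)$ if $t\ge1$, and $F_0=0$ otherwise. For $t\ge1$,
$$\|g_0\|\le CR^2/t,\qquad \big\|g_0+\|V\|^2F_0\big\|\le CR^3/t^2 .$$
When $R\ge t/2$, these bounds follow from $\|g_0\|\le CR$ and $\|F_0\|\le C/t$. When $R<t/2$, they follow because $F$ is smooth away from the origin and homogeneous of degree $-1$.

Let $T=Z\cdot(g_0+\|V\|^2F_0)$. Since $E[R^4]<\infty$, we have for all $t$
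$$E_{P_0}\big[\|g_0\|^2+|T|\big]\le\frac C{1+t^2}.$$
Because $F_0\in W^\perp$, every $P\in\mathcal P_\eta(W)$, including $P_0$, satisfies $E_P[Z\cdot g_0]=E_P[T]$. Together with (15), this gives, for $g=\lambda g_0$ with $\lambda>0$,
$$\Delta_P(\theta,1)\le\frac{\lambda\,(-2c+C\eta+C\lambda)}{1+t^2}.$$
Choose $\eta$ and $\lambda$ small. Scale equivariance extends the conclusion to all $\sigma$. $\square$

The second kind of information is the one on which (3) relies, namely a lower bound on the scale. Under exact normality, (4) gains an amount of order $\sigma^2$ when $\|\theta\|\le\sigma$. The next result shows what remains of this gain if domination is required over $\mathcal P_\eta$.

**Theorem 3.2.** *Let $P_0=N(0,I_n)$ and $p\ge3$, and suppose it is known that $\sigma\ge\sigma_0>0$.*

*(a) Suppose that $\Delta_P(\theta,\sigma)\le0$ for all $\theta$, $\sigma\ge\sigma_0$ and $P\in\mathcal P_\eta$. Then, for every $\sigma\ge\sigma_0$, the average of $-\Delta_{P_0}(\cdot,\sigma)$ over any ball of radius $\sigma$ is at most $C\sigma_0^2$, where $C=C(p,k,\eta)$.*

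*(b) If $\eta$ is sufficiently small, the estimator $\{1-(p-2)\sigma_0^2/\|X\|^2\}X$ satisfies*
$$-\Delta_P(\theta,\sigma)\ge c\,\sigma_0^2\,\frac{\sigma^2}{\sigma^2+\|\theta\|^2}$$
*for all $\theta$, $\sigma\ge\sigma_0$ and $P\in\mathcal P_\eta$, where $c=c(p)$.*

**Proof.** (a) For $s\ge\sigma_0$, with expectations taken under $P_0$ at $(\theta,s)$, put
$$G_s=E[g],\qquad \mu_s=-s^{-2}E[(X-\theta)\cdot g],\qquad H_s=s^{-2}E\big[(X-\theta)\{(X-\theta)\cdot g\}\big].$$
Differentiation of the normal density gives $\mu_s=-\operatorname{div}G_s$ and $H_s=G_s-s^2\nabla\mu_s$. From $\Delta_{P_0}=E\|g\|^2-2s^2\mu_s\le0$ we obtain $\|G_s\|^2\le2s^2\mu_s$ and $0\le\mu_s\le2p$.

Let $\varphi_s$ be the $N(0,s^2I_n)$ density. For $\beta\in\mathbb R^p$, consider
$$\varphi_1+(\beta\cdot z)\,(4\varphi_{1/2}-16\varphi_{1/4}). \tag{16}$$
If $\|\beta\|\le\beta_0$, where $\beta_0=\beta_0(p,k,\eta)>0$, this is a density in $\mathcal P_\eta$ with mean zero and identity covariance. Under this law, at scale $4s$, the linear term in (2) must be non-positive. That is,
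$$-16s^2\mu_{4s}+4s\,\beta\cdot(H_{2s}-H_s)\le0 .$$
Hence
$$\|H_{2s}-H_s\|\le Cs\,\mu_{4s}. \tag{17}$$

Let $\theta_0$ be the center of the ball, and let $w=w^L=(1+\|\theta-\theta_0\|^2/L^2)^{-p}$. For $0<\epsilon<1$ and $L\ge\sigma_0/\epsilon$, define
$$S(L)=\sup_{\sigma_0\le s\le\epsilon L}\int w^L\mu_s\,d\theta .$$
Then $S(L)\le CL^p$. Integration by parts, with $\nabla^2$ denoting the Laplacian, gives
$$\int w\mu_s=\int\nabla w\cdot G_s=\int\nabla w\cdot H_s-s^2\int(\nabla^2w)\mu_s .$$
Given $s\in[\sigma_0,\epsilon L]$, write $s=2^js_0$ with $j\ge0$ and $\sigma_0\le s_0<2\sigma_0$. Sum (17) over the scales $s_0,2s_0,\dots,s/2$. Since $\|D^iw\|\le CL^{-i}w$ and $w^L\le w^{2L}$, we obtain
$$\int w\mu_s\le C\epsilon\,S(2L)+\int\nabla w\cdot G_{s_0}.$$
The last integral is at most
$$\frac{C\sigma_0}L\int w\sqrt{\mu_{s_0}}\le\epsilon S(L)+C\epsilon^{-1}\sigma_0^2L^{p-2}.$$
Thus
$$S(L)\le C\epsilon\,S(2L)+C\epsilon^{-1}\sigma_0^2L^{p-2}.$$
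Fix $\epsilon$ so that $C\epsilon\le2^{-p-1}$, and iterate. Because $S(L)\le CL^p$, the remainder tends to zero, and so $S(L)\le C\sigma_0^2L^{p-2}$. To conclude, take $L=\sigma/\epsilon$ and use $-\Delta_{P_0}\le2\sigma^2\mu_\sigma$.

(b) Write $b=(p-2)\sigma_0^2$ and $g(x)=-bx/\|x\|^2$. Under $P_0$, the quantity $E\|X\|^{-2}$ lies between two constant multiples of $(\sigma^2+\|\theta\|^2)^{-1}$, and
$$\Delta_{P_0}=\{b^2-2b(p-2)\sigma^2\}E\|X\|^{-2}\le-\frac{cb\sigma^2}{\sigma^2+\|\theta\|^2}.$$
Both $P$ and $P_0$ have mean zero. For any constant vector $d$, it follows that
$$\Delta_P-\Delta_{P_0}\le\eta\,E_{P_0}\big[\|g\|^2+2\|X-\theta\|\,\|g(X)-d\|\big].$$
Take $d=0$ if $\|\theta\|\le\sigma$. Otherwise take $d=g(\theta)$, and use
$$\|g(X)-g(\theta)\|=\frac{b\,\|X-\theta\|}{\|X\|\,\|\theta\|}. \tag{18}$$
In both cases the Cauchy–Schwarz inequality bounds the expectation by $Cb\sigma^2/(\sigma^2+\|\theta\|^2)$, with $C=C(p)$. The result follows for small $\eta$. $\square$

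## 4. Examples

We apply Theorem 2.1 to a light-tailed and to a heavy-tailed family.

**Example 1.** The normal distribution has moments of all orders. So do the densities proportional to $(1-\|y\|^2)_+^A$, $A>-1$, and to $(A+\|y\|^2)e^{-\|y\|^2/2}$, $A\ge0$, which are the two types used as examples in [6]. Around each of them, $X$ is admissible over $\mathcal P_\eta$ for all $p$, $k$ and $\eta$.

For normal $P_0$ and $p\ge3$, one can see directly how (4) fails. By (18), its risk difference satisfies
$$\Delta_P(\theta,1)=-\frac{2(p-2)}{k+2}\,\frac{\theta\cdot E_P[\|V\|^2Z]}{\|\theta\|^2}+O(\|\theta\|^{-2})\qquad(\|\theta\|\to\infty).$$
For the density (16), $E_P[\|V\|^2Z]=3k\beta/16$. Hence, for any small $\beta\ne0$, the estimator (4) is worse than $X$ far out in the direction $-\beta$. Theorem 2.1 shows that no modification of (4), other than $X$ itself, avoids such a failure everywhere in $\mathcal P_\eta$.

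**Example 2.** Let $P_0$ be the multivariate Student distribution with $\nu>2$ degrees of freedom. The density of $R$ is asymptotic to a multiple of $r^{-\nu-1}$, so
$$\lim_{x\to\infty}\tau(x)=\frac{(p+2-\nu)_+}{\nu-2}.$$
For small $\eta$, therefore, $X$ is inadmissible over $\mathcal P_\eta$ if and only if $p>\nu-2$. The critical dimension is $\lfloor\nu\rfloor-1$, whatever the value of $k$. For instance, it equals $9$ when $\nu=10$, and it tends to infinity in the normal limit. In the boundary case $\nu=p+2$, the estimator $X$ is admissible although $E[R^{p+2}]=\infty$.

## 5. Concluding remarks

Under exact spherical symmetry, the residual vector frees Stein estimation from any knowledge of the scale. Once an arbitrarily small relative error in the density is allowed, this remains possible exactly when (6) fails. For laws with $p+2$ finite moments, domination can be recovered from the absence of skewness in three directions. Near the normal law it can also be recovered from a lower bound on the scale. In the locally averaged sense of Theorem 3.2, estimators of the kind studied in [6], which discard $U$, are then of the best possible order.

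These results concern exact domination. They do not say that the excess risk of (4) is large when $\eta$ is small. The laws in $\mathcal P_\eta$ have uncorrelated coordinates, which need not be independent, and we make no admissibility claim for the submodel with independent errors. We have not determined the exact tail condition for $\mathcal P_\eta(W)$ when $q\in\{1,2\}$ and $E[R^{p+2}]=\infty$. Theorem 3.2 has been proved only for normal $P_0$.

## Appendix

The notation is that of Section 2.

**Lemma A.1.** *If (7) holds, then so does (8), and $g$ is locally square integrable on $\mathbb R^n$.*

**Proof.** Since $\|h\|\le1$, both $|a_s|$ and $\|J_s\|$ are at most $2\sqrt{e_s}$. Under $P_0$, (7) says that $E[R^2e_{\sigma R}]$ is finite and does not exceed $E[R^2a_{\sigma R}]$. By the Cauchy–Schwarz inequality, both quantities are at most $4E[R^2]$.

Write the error vector as $R(\zeta,\upsilon)$. Let $\alpha(R)\in[-1,1]$ and $\beta(R)\in W$ be measurable, with $\|\beta(R)\|\le1$. Define $P$ by
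$$\frac{dP}{dP_0}\propto1+\frac\eta4\{\alpha(R)+\beta(R)\cdot h\}.$$
After normalization, this ratio lies in $[1-\eta,1+\eta]$. The function $h$ is odd in $\zeta$ and even in $\upsilon$. It is orthogonal to the coordinates of $\zeta$, because $E[\zeta_i^2]=1/n$ and $E[\zeta_i^2\|\upsilon\|^2]=k/\{n(n+2)\}$. So $P$ has mean zero and a scalar covariance matrix. Moreover $E[\|\upsilon\|^2\zeta_ih_j]$ is a multiple of $\delta_{ij}$. Hence $P\in\mathcal P_\eta(W)$.

For fixed $(\theta,\sigma)$, choose $\alpha=-\operatorname{sign}a_{\sigma R}$ and $\beta=-J^W_{\sigma R}/\|J^W_{\sigma R}\|$, with $0/0=0$. The unnormalized density ratio is at least $1/2$, so (7) gives
$$\frac\eta4E[R^2\ell_{\sigma R}]\le E[R^2a_{\sigma R}]\le4E[R^2].$$
Replace $\sigma$ by $u\sigma$ and integrate against $\kappa(u)\,du/u$. This yields
$$\frac\eta4\int\ell_s\,M_\sigma(ds)\le\int a_s\,M_\sigma(ds)\le C. \tag{19}$$

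The function $\kappa$, and therefore also $\pi$, satisfies
$$\min(u^{-1/2},u^{p+1})\le\frac{\pi(r/u)}{\pi(r)}\le\max(u^{-1/2},u^{p+1}). \tag{20}$$
By the upper bound in (20),
$$\Lambda_\sigma=\int_0^2\!\int\ell_s\,M_{u\sigma}(ds)\,du\le C\int\ell_s\,M_\sigma(ds)\le C .$$
By (19) and the lower bound in (20),
$$\int\bar a_s\,M_\sigma(ds)=\int\chi(u)\int a_s\,M_{u\sigma}(ds)\,du\ge c\int\ell_s\,M_\sigma(ds).$$
These two displays prove the upper bound for $\Lambda_\sigma$ in (8).

Since $s\bar\ell_s$ is non-decreasing in $s$, restricting the integral that defines $\Lambda_\sigma$ to $[s,2s]$ gives $\Lambda_\sigma\ge c\,\pi(s/\sigma)\bar\ell_s$. With $\sigma=s$, this shows that $\bar\ell_s\le C$. The inequality $|\bar a_s|\le C\bar\ell_s$ is immediate. Finally, $\bar\ell_s(0)<\infty$ implies that $g$ is square integrable on the ball of radius $2s$. $\square$

**Lemma A.2.** *If (7) holds, then so does (9).*

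**Proof.** Write $y=(z,v)$, and put $x=\|z\|^2$ and $t=\|y\|^2/2$. For a smooth compactly supported function $f$, define
$$T_s[f](\theta)=\frac1s\int f(y)\;z\cdot g(\theta+sz,sv)\,dy .$$
Since $g$ is locally integrable, this is a smooth function of $(\theta,s)$. Let $\nabla^2$ denote the Laplacian in $\theta$. For $f$ a smooth function of $x$ and $\|v\|^2$, moving the derivatives onto the kernel gives
$$\begin{aligned}
s\,\partial_sT_s[f]&=-T_s[(n+2+y\cdot\nabla_y)f],\\
s\operatorname{div}T_s[zf]&=-T_s[(p+1+z\cdot\nabla_z)f],\\
s^2\nabla^2T_s[f]&=T_s[\mathcal Df],
\end{aligned}\tag{21}$$
where $\mathcal D=4x\,\partial_x^2+2m\,\partial_x$ and $m=p+2$.

Let $\rho$ be a smooth function of $t$ which vanishes for $t\ge2$. Then
$$\begin{aligned}
\mathcal D^2\rho&=x^2\rho''''+(2m+4)x\rho'''+m(m+2)\rho'',\\
\mathcal D\rho'&=x\rho'''+m\rho'',\\
\mathcal D(t\rho''-2\rho')&=xt\rho''''+m(t\rho'''-\rho'').
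\end{aligned}$$
Put $\omega=m/(n+2)$ and $H=2\omega t-x$, so that $zH=\|y\|^3h(y/\|y\|)$. Direct differentiation gives
$$(p+1+z\cdot\nabla_z)(H\rho''')=2\omega(m-1)t\rho'''+(2\omega-m-1)x\rho'''+2\omega xt\rho''''-x^2\rho''''.$$
Eliminate $x^2\rho''''$, $x\rho'''$ and $xt\rho''''$ by means of the three preceding formulas. We obtain
$$(p+1+z\cdot\nabla_z)(H\rho''')=-\omega\{(n+2)\rho''+2t\rho'''\}+\mathcal D\rho_1-\mathcal D^2\rho,$$
where $\rho_1=(m+3-2\omega)\rho'+2\omega t\rho''$. By (21), this is the conservation law
$$\omega\,s\,\partial_sT_s[\rho'']=-s\operatorname{div}T_s[zH\rho''']-s^2\nabla^2T_s[\rho_1]+s^4(\nabla^2)^2T_s[\rho]. \tag{22}$$

Let $A_n$ be the area of the unit sphere of $\mathbb R^n$. For $f$ a function of $t$, polar coordinates give
$$T_s[f]=-\frac{A_n}2\int f(u^2/2)\,u^{n+1}a_{us}\,du,\qquad T_s[zHf]=-\frac{A_n}2\int f(u^2/2)\,u^{n+4}J_{us}\,du .$$
Choose $\rho$ so that $-\tfrac12A_n\,\rho''(u^2/2)\,u^{n+1}=\chi(u)$. Then $T_s[\rho'']=\bar a_s$.

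In (22), collect all terms that contain a derivative along $W^\perp$. In each of them, leave one such derivative outside and move the other derivatives onto the kernel. This gives
$$s\,\partial_s\bar a_s=s\operatorname{div}_WK_1+s^2\nabla_W^2K_2+s^4(\nabla_W^2)^2K_4+s\operatorname{div}_{W^\perp}K_0. \tag{23}$$
Here $K_1$, $K_2$ and $K_4$ are constant multiples of the $W$-component of $T_s[zH\rho''']$, of $T_s[\rho_1]$ and of $T_s[\rho]$, respectively. Each component of $K_0$ has the form
$$s^{-1}\int\Phi(y)\cdot g(\theta+sz,sv)\,dy, \tag{24}$$
with a fixed smooth $\Phi$ supported in $\|y\|\le2$. Therefore
$$\|K_i\|\le C\int_0^2u\,\ell_{us}\,du\quad(i=1,2,4),\qquad \|K_0\|\le C\int_0^2u\,\ell_{us}^{1/2}\,du .$$

By Lemma A.1, every expression of the form (24) is bounded uniformly in $(\theta,s)$. This justifies integration by parts against $w$. It also determines the behavior at $s=0$. Indeed,
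$$\bar a_s=-s\operatorname{div}\Big\{s^{-1}\int\rho'(t)\,g(\theta+sz,sv)\,dy\Big\},$$
so $|\int w\bar a_s|\le Cs\int\|Dw\|$, which tends to zero with $s$.

Now write (23) at scale $\lambda s$, integrate it against $w(\theta)\,d\theta$, and then integrate against $d\lambda/\lambda$ over $(0,1)$. For $i\ge1$,
$$\int_0^1(\lambda s)^i\int_0^2u\,\ell_{u\lambda s}\,du\,\frac{d\lambda}\lambda\le s^i\int_0^2\!\int_0^u\ell_{rs}\,dr\,du\le2s^i\bar\ell_s .$$
With $\ell^{1/2}$ in place of $\ell$, the same computation and the Cauchy–Schwarz inequality give the bound $Cs\,\bar\ell_s^{\,1/2}$ for $i=1$. This proves (9). $\square$

The last lemma is a form of the Stein identity with a residual vector; see [5,7]. The proof is short, so we include it.

**Lemma A.3.** *Let $\tilde g:\mathbb R^p\times\mathbb R^k\to\mathbb R^p$ be Lipschitz, and let $g_0=k\tilde g+(u\cdot\nabla_u)\tilde g$. Then, under $P_0$ with $\sigma=1$,*
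$$E[Z\cdot g_0(X,U)]=E\big[\|V\|^2\operatorname{div}_x\tilde g(X,U)\big].$$

**Proof.** The expectation of $v_j\tilde g_i(\theta+z,v)$ is unchanged by rotations in the $(z_i,v_j)$ plane. Differentiate with respect to the angle at zero. The derivative exists almost surely because $P_0$ has a density, and the difference quotients are bounded by a constant multiple of $1+R^2$. Hence
$$E\big[(z_i\partial_{v_j}-v_j\partial_{z_i})(v_j\tilde g_i)\big]=0 .$$
Summing over $i$ and $j$ gives the identity. $\square$
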